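# Active Learning from Imperfect Labelers with a Single Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Chaudhuri and Javidi showed that an active learner can adapt to a labeler who both errs and abstains, without knowing how often it does either. We give a short proof of their consistency and query complexity theorems. The idea is to compare the 0 labels at one point with the 1 labels at a neighboring point. This one comparison benefits both from accurate labels and from informative abstentions, so their two query bounds become one calculation. Its only probabilistic tools are Markov's inequality and its maximal version for supermartingales. The assumptions are unchanged, and the logarithmic factors in the bounds improve.

## 1 Introduction

An active learner chooses the instances whose labels it requests, and tries to locate a decision boundary with few requests. An imperfect labeler may answer a request with the wrong label, or may decline to answer. Both failures are typically most frequent near the boundary.

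The main result of Yan, Chaudhuri and Javidi [15, Theorems 1–3] is that a single algorithm, given only a precision $\epsilon$ and a confidence level $\delta$, learns a threshold on $[0,1]$ with three guarantees. First, it is unlikely to return a wrong answer, provided that abstention is monotone in the distance to the threshold and the labels are no worse than coin flips. Second, if at distance $\Delta$ the labeler answers with probability at least $f(\Delta)$, with a bias of order $\Delta^\beta$ towards the truth, then it makes $\tilde O(\epsilon^{-2\beta}/f(\epsilon/2))$ queries. Third, if the answer rate equals $f(\Delta)$ and $f$ is not too flat, then it makes only $\tilde O(1/f(\epsilon/2))$ queries.

Their proof treats labels and abstentions as two sources of evidence, each with its own test and its own analysis. It imports a finite-time law of the iterated logarithm from [1], derives a version with the empirical variance, and then determines when each test crosses its iterated-logarithm boundary. This takes nine lemmas [15, Lemmas 1–4, 6–9 and 14], together with the Hoeffding, Bernstein and Chernoff inequalities.

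In this paper, we show that the two sources need not be separated. Let $r(x)$ be the probability of receiving a label at $x$. If $U<M$ both lie to the left of the threshold, where the true label is 0, then

$$P(1\mid M)\;\le\;\tfrac12 r(M)\;\le\;\tfrac12 r(U)\;\le\;P(0\mid U).\tag{1}$$

If both lie to the right, the whole chain is reversed. Accurate labels open a gap in the last inequality, and informative abstentions open a gap in the middle one. Either gap separates the two ends, so the learner only has to test whether $P(0\mid U)>P(1\mid M)$. Both gaps are multiplicative, and a multiplicative gap can be detected without estimating a variance.

The resulting proof consists of two short lemmas and a sum over rounds (Appendices A.1 and A.2). It also gives the bounds for smooth boundaries in $d$ dimensions [15, Theorems 8–10]. Our algorithm is that of [15] with its two tests replaced by one. For readers who want the guarantees for the unmodified threshold algorithm, Appendix B obtains them by a deterministic comparison of the tests.

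### 1.1 Related work

The closest work is [15], from which we take the model, the conditions and the search by quartiles. It builds on non-adaptive algorithms of Castro and Nowak [2] for noisy labels and of Yan, Chaudhuri and Javidi [14] for noisy labels with abstention. The reduction from $d$ dimensions to line searches is due to [2]. Locatelli, Carpentier and Kpotufe [7] rework the line search of [15] for labelers who always answer, and Frazier, Henderson and Waeber [6] use sequential tests inside probabilistic bisection. Abstaining labelers have since been studied in Bayesian [8] and parametric [10] models. We know of no earlier simplification of the proof in [15] that covers abstention.

Our sequential test is a standard betting test. It goes back to Ville [12], and the use of many bet sizes at once goes back to Darling and Robbins [3]; see also [11, 13]. Durand and Wintenberger [4] give variance-sensitive power bounds for such tests. Orabona [9] determines their sharp expected stopping times, and identifies the iterated logarithm of the inverse bet size as the price of adaptation. Lemma 1 below is an elementary bound of this kind, which we prove in full and do not claim as new. The contribution here is the comparison (1) and the reduction of all the guarantees to that lemma. We also split the confidence unevenly among rounds, a familiar device in bandit algorithms [5].

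## 2 Settings

**Notation.** We write $\mathbb 1[A]$ for the indicator of $A$, and $\tilde x=(x_1,\dots,x_{d-1})$ for $x\in\mathbb R^d$. Throughout, $0<\epsilon<\frac12$, $0<\delta<1$ and $J=\lceil\log_{4/3}\frac1{2\epsilon}\rceil$. The symbol $\tilde O$ suppresses factors logarithmic in $1/\epsilon$, $1/\delta$ and $d$. Implied constants may depend on the parameters $C,\beta,c$ below, but not otherwise on the labeler.

**Definition.** Let $\gamma\ge1$. A function $g$ on $[0,1]^{d-1}$ is *$(K,\gamma)$-Hölder smooth* if it has continuous derivatives up to order $\lfloor\gamma\rfloor$ and $|g(y)-T_x(y)|\le K\|y-x\|^\gamma$ for all $x,y$. Here $T_x$ is the Taylor polynomial of $g$ at $x$ of degree $\lfloor\gamma\rfloor$.

The true label of $x\in[0,1]^d$ is $\mathbb 1[x_d>g^*(\tilde x)]$, for an unknown $(K,\gamma)$-Hölder smooth function $g^*$ with values in $[0,1]$. The learner may query any $x$. Each query returns a fresh draw from a distribution $P(\cdot\mid x)$ on $\{0,1,\perp\}$, where $\perp$ denotes abstention. The goal is to output $g$ with $\|g-g^*\|_{L^1}\le\epsilon$. For $d=1$ the boundary is a threshold $\theta^*\in[0,1]$, and the goal is $|\hat\theta-\theta^*|\le\epsilon$.

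### 2.1 Conditions

Let $r(x)=1-P(\perp\mid x)$, let $\mathrm{err}(x)$ be the probability that a query at $x$ returns the wrong 0/1 label, and let $\rho(x)=|x_d-g^*(\tilde x)|$. In this notation the three conditions of [15] read as follows.

**Condition 1.** If $\tilde x=\tilde x'$ and $\rho(x')\le\rho(x)$, then $r(x')\le r(x)$. Moreover, $\mathrm{err}(x)\le\frac12r(x)$ for all $x$.

**Condition 2.** There are $C>0$, $\beta\ge0$ and a nondecreasing $f:[0,1]\to[0,1]$ such that, for all $x$,
$$r(x)\ge f(\rho(x))\qquad\text{and}\qquad \mathrm{err}(x)\le\tfrac12\big(1-C\rho(x)^\beta\big)\,r(x).$$

**Condition 3.** There are $0<c<1$ and a nondecreasing $f:[0,1]\to[0,1]$ such that $r(x)=f(\rho(x))$ for all $x$, and $f(b)\le(1-c)f(a)$ whenever $0<a\le1$ and $0\le b\le\frac23a$.

Positivity of $C$ is implicit in [15], since $C=0$ would admit a labeler who only flips coins. Decreasing $C$ preserves Condition 2, so we take $C\le1$. We also take $f(\epsilon/2)>0$, as the query bounds are otherwise vacuous.

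## 3 Learning one-dimensional thresholds

### 3.1 Algorithm

For $X_1,\dots,X_n\in\{-1,0,1\}$, put $W_n(\lambda)=\prod_{i=1}^n(1+\lambda X_i)$. We say that the test at level $\eta\in(0,1)$ **fires** on this sequence if

$$W_n(2^{-j})\ge j^2/\eta\quad\text{for some integer }j\ge2.\tag{2}$$

Only those $j$ with $2^j<n$ need to be checked, because otherwise $W_n(2^{-j})\le e<4$.

**Algorithm 1** (input $\delta,\epsilon$).

1. Set $[L,R]\leftarrow[0,1]$.
2. For $k=J,J-1,\dots,1$, set $[L,R]\leftarrow\mathrm{Shrink}([L,R],\eta_k)$, where $\eta_k=\frac{\delta}{2k(k+1)}$.
3. Output $\hat\theta=(L+R)/2$.

**Procedure 2:** $\mathrm{Shrink}([L,R],\eta)$. Let $\Delta=(R-L)/4$, $U=L+\Delta$, $M=L+2\Delta$ and $V=L+3\Delta$. For $n=1,2,\dots$, do the following.

1. Query $U,M,V$, receive $Y_n^U,Y_n^M,Y_n^V$, and set
$$X_n=\mathbb 1[Y_n^U=0]-\mathbb 1[Y_n^M=1],\qquad X'_n=\mathbb 1[Y_n^V=1]-\mathbb 1[Y_n^M=0].$$
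2. If the test at level $\eta$ fires on $X_1,\dots,X_n$, return $[U,R]$.
3. If it fires on $X'_1,\dots,X'_n$, return $[L,V]$.

The algorithm uses none of $f,C,\beta,c$, and is not told which conditions hold.

### 3.2 Analysis

The first three theorems correspond to Theorems 1–3 of [15].

**Theorem 1.** *Under Condition 1, the probability that Algorithm 1 stops with $|\hat\theta-\theta^*|>\epsilon$ is at most $\delta/2$.*

**Theorem 2.** *Under Conditions 1 and 2, with probability at least $1-\delta$, Algorithm 1 stops with $|\hat\theta-\theta^*|\le\epsilon$ after $\tilde O\big(\epsilon^{-2\beta}/f(\epsilon/2)\big)$ queries. More precisely, the bound is*
$$O\!\left(\frac{\epsilon^{-2\beta}}{f(\epsilon/2)}\ln\frac{2J}{\delta}\right)$$
*if $\beta>0$, and $J$ times this if $\beta=0$.*

**Theorem 3.** *Under Conditions 1 and 3, with probability at least $1-\delta$, Algorithm 1 stops with $|\hat\theta-\theta^*|\le\epsilon$, and its number of queries is*
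$$O\!\left(\frac{1}{f(\epsilon/2)}\ln\frac2\delta\right).$$

The original tests in [15] involve two absolute constants $D_0,D_1$. These are specified only as being large enough for two concentration inequalities to hold, so they may be taken to be at least 50.

**Theorem 4.** *Fix $D_0,D_1\ge50$. Then Theorems 1–3 also hold for Algorithm 1 of [15], with the query bounds in Theorems 2 and 3 replaced by*
$$O\!\left(\frac{\epsilon^{-2\beta}}{f(\epsilon/2)}\,J\ln\frac{2J}{\delta}\right)\qquad\text{and}\qquad O\!\left(\frac{1}{f(\epsilon/2)}\,J\ln\frac{2J}{\delta}\right).$$

### 3.3 Remarks

Nothing is lost in the logarithmic factors. The proofs in [15] give the factor $\ln\frac1\epsilon\,(\ln\frac1\delta+\ln\ln\frac1\epsilon)$ under Condition 3, and a further $\ln\ln\frac1\epsilon$ under Condition 2. No logarithm in our bounds involves $f$, so $f$ may vanish arbitrarily fast at zero.

The lower bounds of [15] are separate results, which we neither use nor reprove. One of them is $\Omega(\epsilon^{-\alpha})$ at constant confidence, for $f(x)=C'x^\alpha$ with $0<\alpha\le2$ [15, Theorem 5]. Theorem 3 matches it up to a constant factor.

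## 4 The multidimensional case

As in [2, 15], we learn a threshold on each vertical line of a grid and interpolate. The calculation in [15] ends with error $O(\epsilon)$. Since $f$ is arbitrary, rescaling $\epsilon$ could change $f(\epsilon/2)$ by more than a constant factor. We therefore choose the interpolation nodes so that the error is at most $\epsilon$ itself.

### 4.1 Algorithm and Analysis

Let $\nu=\lfloor\gamma\rfloor$. For $a\in\{0,\dots,\nu\}^{d-1}$, define the Lagrange polynomial
$$Q_a(u)=\prod_{i=1}^{d-1}\ \prod_{b\in\{0,\dots,\nu\}\setminus\{a_i\}}\frac{u_i-b}{a_i-b}.$$
The function $\sum_a|Q_a(u)|$ is continuous and equals 1 at $u=0$. Hence there is an integer $s=s(d,\gamma)\ge1$ such that it is at most $\frac87$ whenever $\|u\|_\infty\le1/s$. Let $G$ be the least integer with
$$G\ge2\nu s\qquad\text{and}\qquad K\big(\sqrt d\,(\nu s+1)/G\big)^\gamma\le\epsilon/8 .$$
The grid $\mathcal L=\{0,\frac1G,\dots,1\}^{d-1}$ has $O(\epsilon^{-(d-1)/\gamma})$ points. The constant here depends on $K,\gamma,d$. As in [15], the constant in the grid size is absorbed into the query bounds.

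**Algorithm 3** (input $\delta,\epsilon,K,\gamma$). Let $\delta'=\delta/(2|\mathcal L|)$.

1. For each $l\in\mathcal L$, run Algorithm 1 with input $\delta',\epsilon$ on the line $\{l\}\times[0,1]$. Enlarge its final interval within $[0,1]$ to length exactly $2\epsilon$, and apply Shrink once more at level $\delta'/2$. Let $g_l$ be the midpoint of the result.
2. Given $\tilde x$, let $z$ be a nearest grid point. Put $\sigma_i=1$ if $z_i\le\frac12$, and $\sigma_i=-1$ otherwise. Define the affine map $\phi(u)_i=z_i+\sigma_iu_is/G$, and output
$$g(\tilde x)=\sum_a g_{\phi(a)}\,Q_a\big(\phi^{-1}(\tilde x)\big).$$

Each node $\phi(a)$ lies in $\mathcal L$ because $\nu s/G\le\frac12$. The next theorem corresponds to Theorems 8–10 of [15]. It bounds the error in the supremum norm, and hence in $L^1$.

**Theorem 5.** *Under Condition 1, the probability that Algorithm 3 stops with $\|g-g^*\|_\infty>\epsilon$ is at most $\delta/2$. If Condition 2 or Condition 3 also holds, then with probability at least $1-\delta$ it stops with $\|g-g^*\|_\infty\le\epsilon$, and its number of queries is, respectively,*
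$$\tilde O\!\left(\frac{d}{f(\epsilon/2)}\,\epsilon^{-2\beta-\frac{d-1}\gamma}\right)\qquad\text{or}\qquad\tilde O\!\left(\frac{d}{f(\epsilon/2)}\,\epsilon^{-\frac{d-1}\gamma}\right).$$

## A Proof of query complexities

### A.1 Properties of the sequential test

We use Ville's inequality [12]: a nonnegative supermartingale that starts at 1 ever reaches $w>0$ with probability at most $1/w$. This is Markov's inequality applied to the process stopped when it first reaches $w$.

**Lemma 1.** *Let $X_i=A_i-B_i$, where $(A_i,B_i)$ are i.i.d. pairs of $\{0,1\}$-valued variables with means $p$ and $q$.*

*(a) If $p\le q$, the test (2) ever fires with probability at most $\eta$.*

*(b) Suppose $p>0$ and $q\le(1-\kappa)p$, where $0<\kappa\le1$. Then at any fixed time $n\ge\frac{200}{\kappa^2p}\ln\frac{\log_2(10/\kappa)}{\eta}$, the test fires with probability at least $1-\eta$.*

*Proof.* (a) Each $W_n(2^{-j})$ is a nonnegative supermartingale starting at 1. So the probability is at most $\sum_{j\ge2}\eta/j^2<\eta$.

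(b) Choose $\lambda=2^{-j}\in(\kappa/10,\kappa/5]$, so that $2\le j\le\log_2(10/\kappa)$. We have $\mathbb EX_i\ge\kappa p\ge5\lambda p$ and $\mathbb EX_i^2\le p+q\le2p$. Since $\frac1{1+y}\le1-y+2y^2$ for $y\ge-\frac12$,
$$\mathbb E\,\frac1{1+\lambda X_i}\le1-5\lambda^2p+4\lambda^2p\le e^{-\kappa^2p/100}.$$
Markov's inequality for $1/W_n(\lambda)$ gives, for every $w>0$,
$$\Pr\big(W_n(\lambda)<w\big)\le w\,e^{-n\kappa^2p/100}.\tag{3}$$
For $w=j^2/\eta$ and the stated $n$, the right side is at most $\eta$. ∎

### A.2 The one-dimensional case

**Lemma 2.** *Assume Condition 1. Let $\theta^*\in[L,R]\subseteq[0,1]$ and $\Delta=(R-L)/4\ge\epsilon/2$.*

*(a) $\mathrm{Shrink}([L,R],\eta)$ returns an interval that misses $\theta^*$ with probability at most $\eta$.*

*(b) Assume also Condition 2 and put $\kappa=C\Delta^\beta/2$, or assume Condition 3 and put $\kappa=c$. With probability at least $1-\eta$, the number of queries made by Shrink is at most*
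$$N(\Delta,\eta)=3\left\lceil\frac{400}{\kappa^2f(\Delta)}\ln\frac{\log_2(10/\kappa)}{\eta}\right\rceil.$$

*Proof.* Lemma 1 applies to the sequence $(X_n)$ of Procedure 2, with $p=P(0\mid U)$ and $q=P(1\mid M)$.

(a) Both possible outputs contain $[U,V]$. Suppose $\theta^*<U$, so that only the output $[U,R]$ is wrong. The true label at $U$ and at $M$ is 1, and $U$ is the closer to $\theta^*$. By Condition 1,
$$p\le\tfrac12r(U)\le\tfrac12r(M)\le q,$$
and Lemma 1(a) applies.

(b) Suppose $\theta^*\ge M$. Now the true label at both points is 0, and $M$ is the closer, so
$$q\le\tfrac12r(M)\le\tfrac12r(U)\le p.$$
Since $\theta^*-U\ge\Delta$, we have $p\ge\frac12f(\Delta)$. Each condition improves one link of this chain by the factor $1-\kappa$.

- Under Condition 2, $p\ge(1+2\kappa)\cdot\frac12r(U)$. As $\kappa\le\frac12$, this gives $\frac12r(U)\le(1-\kappa)p$.
- Under Condition 3, $\theta^*-M\le2\Delta$ implies $\theta^*-M\le\frac23(\theta^*-U)$. This gives $r(M)\le(1-\kappa)\,r(U)$.

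In both cases $q\le(1-\kappa)p$, and Lemma 1(b) applies.

The cases $\theta^*>V$ in (a) and $\theta^*<M$ in (b) are the same, with $V$ and $X'_n$ in place of $U$ and $X_n$, and with the two labels exchanged. ∎

*Proof of Theorems 1–3.* In round $k$ the quarter-length of the interval is
$$\Delta_k=\tfrac14\left(\tfrac34\right)^{J-k}\ge\tfrac\epsilon2\left(\tfrac43\right)^{k-1},$$
and the final interval has length $(3/4)^J\le2\epsilon$. Also $\sum_k\eta_k\le\delta/2$.

Apply Lemma 2 to each round that starts with $\theta^*\in[L,R]$, conditionally on the earlier rounds. By part (a), the probability that some round loses $\theta^*$ is at most $\delta/2$. This proves Theorem 1. By part (b), outside a further event of probability at most $\delta/2$, the algorithm stops after at most $\sum_{k=1}^JN(\Delta_k,\eta_k)$ queries.

Under Condition 2 we have $\log_2(10/\kappa)=O(J)$ in every round, so this sum is
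$$O\!\left(\frac{\epsilon^{-2\beta}}{f(\epsilon/2)}\,\ln\frac{2J}\delta\,\sum_{k=1}^J\left(\tfrac34\right)^{2\beta(k-1)}\right).$$
This proves Theorem 2.

Under Condition 3, $\Delta_k=\frac9{16}\Delta_{k+2}$ gives $f(\Delta_k)\le(1-c)f(\Delta_{k+2})$. So the sum is
$$O\!\left(\frac1{f(\epsilon/2)}\sum_{k\ge1}(1-c)^{\lfloor(k-1)/2\rfloor}\ln\frac{2k}\delta\right)=O\!\left(\frac1{f(\epsilon/2)}\ln\frac2\delta\right).$$
This proves Theorem 3. ∎

### A.3 The d-dimensional case

*Proof of Theorem 5.* On the line over $l$, the labeler satisfies the one-dimensional conditions with $\theta^*=g^*(l)$. The extra call to Shrink leaves an interval of length $3\epsilon/2$. By Theorem 1 and Lemma 2(a), the line returns $g_l$ with $|g_l-g^*(l)|>3\epsilon/4$ with probability at most $\delta'$. The probability that any line does so is at most $\delta/2$.

Suppose that the algorithm stops and no line does so. Fix $\tilde x$, let $T$ be the Taylor polynomial of $g^*$ at $\tilde x$ of degree $\nu$, and put $u=\phi^{-1}(\tilde x)$. Then $\|u\|_\infty\le1/s$. Every node $\phi(a)$ is within $\sqrt d(\nu s+1)/G$ of $\tilde x$, so $|g^*(\phi(a))-T(\phi(a))|\le\epsilon/8$. Lagrange interpolation reproduces the polynomial $T\circ\phi$, and $T(\tilde x)=g^*(\tilde x)$. Hence
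$$|g(\tilde x)-g^*(\tilde x)|=\Big|\sum_a\big(g_{\phi(a)}-T(\phi(a))\big)Q_a(u)\Big|\le\frac87\Big(\frac{3\epsilon}4+\frac\epsilon8\Big)=\epsilon.$$

For the query count, apply Theorem 2 or 3 with confidence $\delta'$ on each line, and Lemma 2 to the extra call. The cost $N(\epsilon/2,\delta'/2)$ of that call is within the same bound. The total failure probability is at most $2\delta'|\mathcal L|=\delta$. There are $O(\epsilon^{-(d-1)/\gamma})$ lines, and $\ln\frac1{\delta'}=\ln\frac2\delta+(d-1)\ln(G+1)$. The stated bounds follow. ∎

## B The original tests

This appendix proves Theorem 4 and is not used elsewhere.

Algorithm 1 of [15] runs the same $J$ rounds of quartile search, all at level $\eta=\delta/(4J)$. Put $\ell=\ln\frac1\eta>1$, $[\ln\ln]_+t=\ln\ln\max\{t,e^e\}$ and
$$\psi(t)=1+\ell+\sqrt{t\,([\ln\ln]_+t+\ell)}.$$
For $X_1,\dots,X_n\in\{-1,0,1\}$, write $S=\sum_iX_i$ and $m=\sum_iX_i^2$. The original algorithm moves to $[U,R]$ when either of the following tests succeeds, and to $[L,V]$ when one of their mirror images does.

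- The *label test* takes $X_i=\mathbb 1[Y_i^U=0]-\mathbb 1[Y_i^U=1]$ and requires $S\ge D_0\,\psi(4m)$.
- The *abstention test* takes $X_i=\mathbb 1[Y_i^U\ne\perp]-\mathbb 1[Y_i^M\ne\perp]$ and requires $n\ge\ell$ and $S\ge D_1\,\psi\big(1+\ell+\frac n{n-1}(m-S^2/n)\big)$.

We have $S^2/n\le|S|\le m$, and $n\ge\ell$ forces $n\ge2$. So both thresholds have the form $D\psi(t)$ with
$$D\ge50,\qquad m-|S|\le t\le4m+2\ell.\tag{4}$$

**Lemma 3.** *Assume (4).*

*(a) If $S\ge D\psi(t)$, then the test (2) fires.*

*(b) There is $D'>0$, depending only on $D$, such that for $0<\lambda\le\frac14$, the inequality $\ln W_n(\lambda)\ge D'(\ell+[\ln\ln]_+\lambda^{-2})$ implies $S\ge D\psi(t)$.*

*Proof.* For $|y|\le\frac14$ we have $y-y^2\le\ln(1+y)\le y-y^2/3$. Thus, for $0<\lambda\le\frac14$,
$$\lambda S-\lambda^2m\le\ln W_n(\lambda)\le\lambda S-\lambda^2m/3.\tag{5}$$

(a) Here $50\le S\le m$. Choose $\lambda=2^{-j}\in(\frac S{8m},\frac S{4m}]$, so that $j\ge2$. By (5), $\ln W_n(\lambda)\ge\frac34\lambda S\ge\frac{S^2}{11m}$. It therefore suffices to show that $S^2/m\ge11(\ell+2\ln j)$.

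If $S\ge m/2$, then $j\le3$ and $S^2/m\ge S/2\ge25(1+\ell)$, which is enough. Otherwise $t\ge m/2$ and $2^j<8m/S\le t$, so $\ln j\le2[\ln\ln]_+t$. Then $S^2/m\ge\frac{D^2}2([\ln\ln]_+t+\ell)$ is again enough.

(b) Put $v=\lambda^2t$. By the AM–GM inequality,
$$\lambda D\psi(t)\le D\ell+\frac v{24}+6D^2\big([\ln\ln]_+t+\ell\big).$$
Since $x+y\le xy$ for $x,y\ge e$, we have $[\ln\ln]_+t\le[\ln\ln]_+v+[\ln\ln]_+\lambda^{-2}$. Also, $6D^2[\ln\ln]_+v-v/24$ is bounded above by a constant depending only on $D$, and $v/12\le\lambda^2m/3+\ell$ by (4). Hence, for a suitable $D'$,
$$\lambda D\psi(t)\le\lambda^2m/3+D'\big(\ell+[\ln\ln]_+\lambda^{-2}\big).$$
By the hypothesis and (5), the right side is at most $\lambda S$. ∎

*Proof of Theorem 4.* Consider a round that starts with $\theta^*\in[L,R]$. In the notation of Lemma 1, the label test has $(p,q)=(P(0\mid U),P(1\mid U))$, and the abstention test has $(p,q)=(r(U),r(M))$.

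If $\theta^*<U$, both pairs satisfy $p\le q$. By Lemmas 3(a) and 1(a), the round loses $\theta^*$ with probability at most $2\eta=\delta/(2J)$.

If $\theta^*\ge M$, the proof of Lemma 2(b) shows that $p\ge\frac12f(\Delta)$ and $q\le(1-\kappa)p$ for one of the pairs. Under Condition 2 it is the label pair, because $P(1\mid U)\le\frac12r(U)$. Under Condition 3 it is the abstention pair. Apply (3) with $\ln w=D'(\ell+[\ln\ln]_+\lambda^{-2})$, and then Lemma 3(b). With probability at least $1-\eta$, the corresponding test succeeds at
$$n=\left\lceil\frac{200\,(\ell+\ln w)}{\kappa^2f(\Delta)}\right\rceil=O\!\left(\frac1{\kappa^2f(\Delta)}\ln\frac{2J}\delta\right).$$
This $n$ also meets the requirement $n\ge\ell$.

The cases $\theta^*>V$ and $\theta^*<M$ are mirror images. Every round has $\Delta\ge\epsilon/2$, so summing the failure probabilities and the queries over the $J$ rounds proves the theorem. ∎
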